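# Which Policies and Serializations Can Be Written as Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet and Geffner define general policies and serializations in two ways: as binary relations on states, and as sets of rules that compare feature values. We ask what is lost in passing from relations to rules when relations and features must both be computable in polynomial time. If features may read the names of objects, one fixed set of three rules expresses every deterministic policy that solves its class. The features follow the policy $\log^* N+O(1)$ steps ahead, where $N$ is the number of atoms, and this lookahead is optimal up to an additive constant. If policies and features must be invariant under renaming of objects, rules solve all the classes that policies solve if and only if graphs can be canonized in polynomial time. Allowing sketches of bounded width does not change this equivalence. Serializations are harder to express than policies: unless P = PSPACE, some class has a serialization of width one but no sketch of bounded width. Under the same assumption, two rules do not express all policies, and terminating sketches of bounded width do not solve all the classes that policies solve. The lower bounds on solving a class use plans of exponential length. When a policy has trajectories of polynomial length, one terminating rule solves its class.

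## 1. Introduction

A general policy solves a whole class of planning problems over one domain. Early policy languages select actions (Khardon, 1999; Martín & Geffner, 2004). The language of Bonet and Geffner (2018) selects state transitions, with rules that say which features must increase, decrease, or keep their values. When such rules relate states that are several steps apart, they describe subgoals and are called sketches (Bonet & Geffner, 2021). Bonet and Geffner (2023) separate the meaning of these notions from their notation. Policies and serializations are binary relations on states, and rules are one way to write them down.

Every set of rules defines a relation. This paper studies the converse. The known limits on rule-based policies mostly concern particular feature languages, such as description logics. But the rule format imposes restrictions of its own. The two states are evaluated separately, each feature is compared only with itself, and the number of comparisons is fixed for the class. A rule cannot, for example, test whether one feature of the next state equals a different feature of the current state. Do these restrictions put some classes out of reach, however the features are designed?

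The question requires a bound on the cost of features, since the distance to the goal solves every solvable class with one rule. We impose the same bound on both sides. A relation that can be tested in polynomial time is given, and rules over polynomial-time features are sought.

The answer depends on the kind of relation and on what the features may see. For policies, three rules suffice, and they are the same in every domain. This construction uses the names of the objects, while features defined in logic or computed by graph neural networks ignore names. We prove that the rule language is complete for name-independent policies and features exactly when graph canonization is in polynomial time. For serializations, names do not suffice. Unless P = PSPACE, there is a class with a serialization of width one and no sketch of bounded width. We also determine when two rules suffice and when terminating rules suffice.

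Sections 2 and 3 recall the framework. Section 4 gives the three rules, and Section 5 prepares the lower bounds. Sections 6 to 8 treat invariant features, serializations, and termination. The last sections summarize the results and discuss their limits and their relation to earlier work.

## 2. Planning and Width

A problem $P$ consists of a STRIPS domain without constants, a set of objects, an initial state $s_0$, and a goal. A class $\mathcal Q$ is a set of problems over one domain. States include the static atoms, and they record the goal through a static copy of each predicate. A state is thus a relational structure over the objects. If there are $N$ ground atoms, it is also a string of $N$ bits, which we read as an integer when convenient. A plan is *optimal* if it is shortest. A state is a *dead end* if no goal state can be reached from it.

We use the set-based definition of width of Bonet and Geffner (2023), which extends that of Lipovetzky and Geffner (2012). A tuple is a set of atoms, and a plan for a tuple is an action sequence that makes all its atoms true.

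**Definition 1 (Width).** *A set $T$ of reachable tuples is **admissible** for $P$ if*

1. *some tuple of $T$ holds in $s_0$, and*
2. *every optimal plan for a tuple of $T$ is either optimal for $P$ or can be extended by one action to an optimal plan for another tuple of $T$.*

*The **width** of $P$ is $0$ if $P$ has a plan of length at most one. Otherwise it is the least $k$ such that some admissible set has only tuples of at most $k$ atoms, and it is $\infty$ if there is no admissible set.*

## 3. Policies, Serializations, and Rules

The next three definitions restate those of Bonet and Geffner (2023). We add the word *anchor* for the initial state of an induced subproblem.

**Definition 2 (Policies).** *A **policy** $\pi$ is a set of state transitions. A $\pi$-trajectory starts in $s_0$, follows transitions of $\pi$, and does not continue past a goal state. The policy **solves** $\mathcal Q$ if, in every problem of $\mathcal Q$, all maximal $\pi$-trajectories are finite and end in a goal state.*

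A policy is *deterministic* if it allows at most one transition from each state. It is then a partial function on states.

**Definition 3 (Serializations).** *A **serialization** for $\mathcal Q$ is a relation $\prec$ on states such that no problem of $\mathcal Q$ has an infinite chain $s_0\succ s_1\succ\cdots$ of reachable states. The subproblem $P_\prec[s]$ starts in $s$, and its goal states are those of $P$ and the **subgoals** $s'\prec s$. The **anchors** form the least set that contains $s_0$ and contains a non-goal subgoal $s'$ of an anchor $s$ whenever*

1. *$s'$ is a successor of $s$, or*
2. *$s'$ is reachable from $s$ and no successor of $s$ is a goal state of $P_\prec[s]$.*

*The serialization has **width** at most $k$ if $P_\prec[s]$ has width at most $k$ for every $P\in\mathcal Q$ and every anchor $s$.*

A feature maps states to truth values or to non-negative integers. For a finite set of features, $f(s)$ denotes the vector of their values in $s$, called its *valuation*.

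**Definition 4 (Rules).** *A **rule** $C\mapsto E$ has conditions of the forms $p$, $\neg p$, $n{=}0$, $n{>}0$, and effects of the forms $p$, $\neg p$, $p?$, $n{\downarrow}$, $n{\uparrow}$, $n?$, for Boolean features $p$ and numerical features $n$. A pair $(s,s')$ **satisfies** the rule if $C$ holds in $s$, the literals of $E$ hold in $s'$, each feature marked $\downarrow$ or $\uparrow$ strictly decreases or increases, and each feature absent from $E$ keeps its value.*

*A pair satisfies a finite set $R$ of rules, written $s'\prec_R s$, if it satisfies one of them. The policy $\pi_R$ consists of the transitions that satisfy $R$. If $\prec_R$ is a serialization, $R$ is a **sketch**, and its width is that of $\prec_R$.*

Since $\prec_R$ ranges over all pairs of states, $\pi_R$ can solve a class without $R$ being a sketch. If a $\pi_R$-trajectory has $f(s_i)=f(s_j)$ with $i<j$, then $(s_{j-1},s_i)$ satisfies $R$ and closes a cycle, whether or not this pair is a transition. The identification of rule-based policies with sketches of width zero therefore requires restricting $\prec_R$ to transitions. We keep the two notions apart.

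**Definition 5 (Efficiency and implementation).** *A feature or relation is **efficient** if one polynomial-time algorithm computes it on all states of the domain, given the object names and the state or pair of states. Numerical values are written in binary. A rule set $R$ **implements** a policy $\pi$ on $\mathcal Q$ if $\pi_R$ solves $\mathcal Q$ and every $\pi_R$-trajectory is a $\pi$-trajectory.*

As usual, features do not see the initial state or the history. If $\pi$ is deterministic, an implementation has exactly the trajectory of $\pi$.

## 4. Three Rules

One property of rules guides the construction and also gives its limits.

**Lemma 6 (Transitivity).** *If $(s,s')$ and $(s',s'')$ satisfy the same rule, so does $(s,s'')$.*

*Proof.* The conditions hold in $s$ by the first pair, and the effect literals hold in $s''$ by the second. The relations $<$, $>$, and $=$ are transitive. ∎

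Consecutive steps of a policy must thus use different rules if no step is to be skipped. Choosing the rule for each step is a colouring problem, and a known algorithm solves it by looking only a few steps ahead. For a partial function $\sigma$, call a colouring $c$ *proper* if $c(x)\ne c(\sigma(x))$ whenever $\sigma(x)$ is defined.

**Lemma 7 (Cole & Vishkin, 1986; Goldberg, Plotkin, & Shannon, 1988).** *Let $\sigma$ be a partial function without fixed points on a set of $L$-bit strings. There is a proper colouring $c$ with colours $0,1,2$ such that $c(x)$ is computed in polynomial time from the defined terms of $x,\sigma(x),\dots,\sigma^r(x)$, where $r=\log^*L+O(1)$.*

*Proof.* Start with $c(x)=x$. In one round, let $i$ be the lowest bit position where $c(x)$ and $c(\sigma(x))$ differ, with $i=0$ if $\sigma(x)$ is undefined. Replace $c(x)$ by $2i$ plus bit $i$ of $c(x)$. If $x$ and $\sigma(x)$ choose the same position, their bits there differ, so the colouring stays proper. Colours below $B$ become colours below $2\lceil\log_2B\rceil$. After $\log^*L+O(1)$ rounds they are below $6$.

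Now remove the colours $a=5,4,3$ in turn. Set $c'(x)=c(\sigma(x))$, or, if $\sigma(x)$ is undefined, let $c'(x)$ be the least colour other than $c(x)$. Then $c'$ is proper, and it gives all preimages of $x$ the colour $c(x)$. Recolour each $x$ with $c'(x)=a$ by the least colour outside $\{c(x),c'(\sigma(x))\}$. Its neighbours are not recoloured, so the result is proper. Each round of the first kind uses one more iterate of $\sigma$, and each of the last three uses two. ∎

Given a partial function $\sigma$ on non-negative integers and a proper colouring $c$ with colours $0,1,2$, define for $i=0,1,2$ the features

$$
p_i(x)\iff c(x)=i,\qquad
n_i(x)=\begin{cases}1+x&\text{if }c(x)=i,\\ 1+\sigma(x)&\text{if }\sigma(x)\text{ is defined and }c(\sigma(x))=i,\\ 0&\text{otherwise.}\end{cases}
$$

The rule set $R_3$ is

$$
\begin{aligned}
r_0:\ &\{\neg p_0\}\mapsto\{p_0,\ p_1?,\ p_2?,\ n_1?,\ n_2?\},\\
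r_1:\ &\{\neg p_1\}\mapsto\{p_1,\ p_0?,\ p_2?,\ n_0?,\ n_2?\},\\
r_2:\ &\{\neg p_2\}\mapsto\{p_2,\ p_0?,\ p_1?,\ n_0?,\ n_1?\}.
\end{aligned}
$$

Rule $r_i$ asks for $p_i$ to become true while $n_i$ stays the same.

**Lemma 8 (Functions as rules).** *A pair $(x,y)$ satisfies $R_3$ iff $y=\sigma(x)$.*

*Proof.* If $y=\sigma(x)$ and $i=c(y)$, then $c(x)\neq i$ and $n_i(x)=1+y=n_i(y)$, so the pair satisfies $r_i$. Conversely, if the pair satisfies $r_i$, then $c(x)\ne i$, $c(y)=i$, and $n_i(x)=n_i(y)=1+y>0$. Only the second case in the definition of $n_i(x)$ is possible, so $\sigma(x)=y$. ∎

**Theorem 9 (Three rules suffice).** *Let $\pi$ be an efficient policy that solves $\mathcal Q$. There are efficient features over which $R_3$ implements $\pi$ and is a sketch of width zero for $\mathcal Q$. Their values in a state are obtained by following $\pi$ for $\log^*N+O(1)$ steps.*

*Proof.* For a non-goal state $s$, let $\sigma(s)$ be its least $\pi$-successor other than $s$, if there is one. Leave $\sigma$ undefined elsewhere. A fixed domain has polynomially many ground actions, so $\sigma$ is computable in polynomial time. Lemmas 7 and 8 give features for which $s'\prec_{R_3}s$ iff $s'=\sigma(s)$. Since $\pi$ solves $\mathcal Q$, the iterates of $\sigma$ from $s_0$ form a $\pi$-trajectory that ends in a goal state. This is the only maximal chain from $s_0$, and each non-goal state on it has its subgoal one step away. ∎

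> **Example 1: Towers of Hanoi.** With three pegs, the first move of a shortest plan to the goal tower can be computed from the current configuration in polynomial time (Hinz et al., 2013). Theorem 9 gives a sketch of width zero for the standard encoding. Bonet and Geffner (2023) extend this encoding with an atom that flips at every move. Such an atom is a proper colouring with two colours, so in its presence $r_0$ and $r_1$ are enough. Theorem 19 shows that the third rule cannot be dropped in general, unless P = PSPACE.

### 4.1 Features with Few Values

The features $n_i$ take exponentially many values. A sketch of width zero needs exponentially many valuations when plans are exponentially long, since no valuation may repeat along a chain. A policy only has to distinguish the successors of one state.

**Theorem 10 (Small values).** *Let $\pi$ be an efficient policy that solves $\mathcal Q$, and let each action change at most $m$ atoms. Then three rules implement $\pi$ over efficient features, of which three are Boolean and $6m$ are numerical with values in $\{0,\dots,2N\}$.*

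*Proof.* Number the atoms $1,\dots,N$ and let $q$ be the least prime above $N$, so $q\le 2N$. For $0\le e<2m$, put $h_e(s)=\sum_{a\in s}a^e\bmod q$. Two distinct successors of one state differ in at most $2m$ atoms. The Vandermonde matrix of these atoms is nonsingular modulo $q$, so the two successors differ in some $h_e$.

Take $\sigma$ and $c$ as in Theorem 9. Replace $n_i$ by the $2m$ features obtained by writing $h_e(x)$ and $h_e(\sigma(x))$ in place of $x$ and $\sigma(x)$ in its values. Let $r_i$ preserve these $2m$ features and leave the other numerical features free. A transition $(s,\sigma(s))$ satisfies a rule as before. If a transition $(s,s')$ satisfies a rule, the proof of Lemma 8 gives $h_e(s')=h_e(\sigma(s))$ for all $e$, and so $s'=\sigma(s)$. ∎

> **Example 2: A counter with resets.** The dependence on $m$ is optimal up to a constant factor. Consider a counter with $d$ digits in base $n$ that must go from $0$ to $n^d-1$. An action adds one or jumps to any smaller value. For fixed $d$, an encoding with unary and binary predicates has $m=2d$ and $N=O(n^2)$. A policy that solves the problem allows every increment and no jump. If $f(i)=f(j)$ with $i\le j-2$, the rule that allows $(j-1,j)$ also allows the jump $(j-1,i)$. So the even values have distinct valuations, and at least $d/2=m/4$ numerical features with $O(N)$ values are needed.

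### 4.2 Lower Bound on Lookahead

Let $P_n$ be the problem in which an agent must go from place $0$ to place $n+1$ and can move directly between any two of the places $0,\dots,n+1$. It has $N=\Theta(n)$ atoms.

**Theorem 11 (Lookahead).** *Let $R$ have $\rho$ rules. Suppose that $R$ implements every deterministic policy $\sigma$ that solves $P_n$, over the valuations $f(s)=F(s,\sigma(s),\dots,\sigma^r(s))$, where $F$ does not depend on $\sigma$. Then $r\ge\log^*n-\log^*\rho-1$.*

*Proof.* All sequences below are increasing sequences in $\{1,\dots,n\}$. Each of them is visited consecutively by some policy that solves $P_n$. So we may define $\chi(x_1,\dots,x_{r+2})$ as the first rule satisfied by the valuations $F(x_1,\dots,x_{r+1})$ and $F(x_2,\dots,x_{r+2})$.

Call a colouring $\chi$ of the sequences of length $t$ *good* if $\chi(x_1,\dots,x_t)\ne\chi(x_2,\dots,x_{t+1})$ for all sequences of length $t+1$. Our colouring is good. Otherwise, for the policy that visits $x_1,\dots,x_{r+3}$, Lemma 6 would allow the move from $x_1$ to $x_3$.

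The rest is the argument of Linial (1992), in the form given by Laurinharju and Suomela (2014). If $\chi$ is good for length $t\ge2$, define
$$\chi'(x_1,\dots,x_{t-1})=\{\chi(x_1,\dots,x_{t-1},y):y>x_{t-1}\}.$$
The colour $\chi(x_1,\dots,x_t)$ lies in $\chi'(x_1,\dots,x_{t-1})$ and not in $\chi'(x_2,\dots,x_t)$, so $\chi'$ is good. This step turns $B$ colours into at most $2^B$. After $r+1$ steps the $n$ places have distinct colours. Hence $\log^*n\le r+1+\log^*\rho$. ∎

## 5. Guarded Tasks

The remaining lower bounds use a single domain $D$. Its problems encode propositional STRIPS tasks whose actions have at most four preconditions, four add effects, and four delete effects. The objects are the propositions, and a unary predicate says which of them are true. For each triple of sizes, a static predicate lists the actions of those sizes, with each of the three sets in every order, and one schema executes them. Static atoms hold in all reachable states and do not affect width, so we describe the problems as propositional tasks.

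Such tasks can simulate a deterministic Turing machine on a tape of polynomial length (Bylander, 1994). There are propositions for the contents of the cells and for the pairs of control state and head position, and each step of the machine is one action. Our machines always halt, and they add a proposition $\mathit{done}$ when they accept.

A sketch of positive width can leave some decisions to search. The following device prevents search across chosen actions.

**Definition 12 (Guards).** *A **token** is a proposition that is true initially, belongs to the goal, and occurs in no precondition or add effect. To **guard** an action is to add, for each token, a copy of the action that also deletes that token. The action and its copies are called guarded. No other action deletes a token.*

A state that lacks a token is a dead end.

**Lemma 13 (Anchors).** *Let $\prec$ be a serialization of width at most $k<\infty$ on $P$, and let $s$ be an anchor.*

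1. *Every optimal plan for $P_\prec[s]$ ends in an anchor or a goal state of $P$, and $s$ is not a dead end.*
2. *If $T$ is admissible for $P_\prec[s]$, every optimal plan for a tuple of $T$ extends to an optimal plan for $P_\prec[s]$, in such a way that each added action completes an optimal plan for a tuple of $T$.*
3. *If $P$ has more than $k$ tokens and $P_\prec[s]$ needs at least two steps, then $P_\prec[s]$ has an optimal plan without guarded actions.*

*Proof.* (1) Anchors lie on chains from $s_0$, so $s\not\prec s$, and an empty plan means that $s$ is a goal state of $P$. Optimal plans of length one fall under the first case of Definition 3, and longer ones under the second. Solving subproblems optimally one after another produces a chain of anchors. The chain is finite, so the process reaches a goal state of $P$.

(2) Apply the second condition of Definition 1 repeatedly. The costs of the tuples increase and $T$ is finite, so the process ends with an optimal plan for the subproblem.

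(3) Take an admissible $T$ with tuples of at most $k$ atoms. Suppose that an optimal plan for $t\in T$ ends with a guarded action. Replace that action by the copy that deletes some token outside $t$. The result is an optimal plan for $t$ that ends in a dead end, which contradicts (1) and (2). So no optimal plan for a tuple of $T$ ends with a guarded action. Now apply (2) to the empty plan. ∎

In particular, if all actions are guarded and there are more than $k$ tokens, each subproblem at an anchor is solved in at most one step.

The domain $D$ has one more static predicate, $\mathit{advises}(p,q)$, which no action uses. The policy $\pi^*$ allows a transition $(s,s')$ if it deletes no goal atom and if $q$ holds in $s'$ whenever $\mathit{advises}(p,q)$ and $p$ hold in $s$. This is a first-order condition on the transition, so $\pi^*$ is efficient.

## 6. Invariant Features

The features of Theorem 9 read a state as a bit string, and this string changes when the objects are renamed. We now forbid such dependence.

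**Definition 14 (Invariance).** *A feature is **invariant** if it has equal values in isomorphic states. A policy is **invariant** if it is preserved when one renaming of the objects is applied to both states of a transition. A rule set $R$ implements $\pi$ **up to isomorphism** if $\pi_R$ solves the class and every $\pi_R$-trajectory is isomorphic, state by state, to a $\pi$-trajectory.*

The policy $\pi^*$ is invariant. To *canonize* graphs is to map each graph to an isomorphic graph so that isomorphic inputs have identical outputs. It is open whether this can be done in polynomial time.

**Theorem 15 (Rules and canonization).** *The following are equivalent.*

1. *Graphs can be canonized in polynomial time.*
2. *For every efficient invariant policy $\pi$ that solves a class, there are efficient invariant features over which $R_3$ implements $\pi$ up to isomorphism and is a sketch of width zero.*
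3. *Every class solved by an efficient invariant policy has, over efficient invariant features, a rule-based policy that solves it or a sketch of bounded width.*

*Moreover, there is one class solved by $\pi^*$ for which the conclusion of 3 already implies 1.*

*Proof.* **(1 ⇒ 2)** Structures over a fixed vocabulary can be encoded as graphs in polynomial time, so that two structures are isomorphic iff their graphs are (Miller, 1979). Canonization thus gives a polynomial-time code $\kappa$ with $\kappa(s)=\kappa(s')$ iff $s\cong s'$. Pad the codes so that their length depends only on the number of objects.

For a non-goal state $s$, let $\sigma(\kappa(s))$ be the least code of a $\pi$-successor of $s$ that differs from $\kappa(s)$, if there is one. Invariance makes $\sigma$ well defined. Its iterates are computed by keeping a representative state. Lemmas 7 and 8, applied to the codes, give efficient invariant features for which
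$$s'\prec_{R_3}s\iff\kappa(s')=\sigma(\kappa(s)).$$

Consider a chain $s_0\succ s_1\succ\cdots$. There is a $\pi$-trajectory with $t_0=s_0$ and $t_i\cong s_i$, because $\kappa(s_{i+1})=\sigma(\kappa(t_i))$ is the code of a $\pi$-successor of $t_i$. So the chain is finite.

If $s_i$ is not a goal state, neither is $t_i$, and $t_i$ has a $\pi$-successor $t'$. No renaming $g$ maps $t_i$ to $t'$, since the policy could then continue forever through $t_i,g(t_i),g^2(t_i),\dots$. Hence $\sigma(\kappa(s_i))$ is defined. It is the code of a successor of $s_i$, and this successor is a subgoal. So $R_3$ has width zero and $\pi_{R_3}$ solves the class.

**(2 ⇒ 3)** Immediate.

**(3 ⇒ 1)** A *marked graph* $X$ has $n$ vertices and two binary relations. An ordering of its vertices describes $X$ by a string of $n^2$ letters, one for each pair of positions. Let $O_j(X)$ be the set of vertices that occupy position $j$ in some ordering with the lexicographically least string. These orderings are the images of any one of them under the automorphisms of $X$. So each $O_j(X)$ is an orbit of the automorphism group, and every vertex lies in some $O_j(X)$. Membership in $O_j(X)$ can be decided in polynomial space by trying all orderings.

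The class has a task $P(X,j,h)$ for each $X$, each $j\le n$, and each $h\in O_j(X)$. There are propositions $\mathit{hint}(v)$, $\mathit{free}(v)$, and $\mathit{pos}(v,i)$ for all vertices $v$ and positions $i$. Of these, $\mathit{hint}(h)$ and all $\mathit{free}(v)$ are true initially. A sequence of stage propositions enforces the following order.

- *Pick.* For all vertices $u,v$, an action requires and deletes $\mathit{hint}(u)$ and $\mathit{free}(v)$, and adds $\mathit{pos}(v,1)$.
- *Order.* For $i=2,\dots,n$ in turn, an action for some $v$ requires and deletes $\mathit{free}(v)$, and adds $\mathit{pos}(v,i)$.
- *Copy.* For each pair $(i,i')$ in turn, an action for some $u,u'$ requires $\mathit{pos}(u,i)$ and $\mathit{pos}(u',i')$, and writes the letter of $(u,u')$ in tape cell $(i,i')$.
- *Check.* A machine, whose tape also holds $j$, accepts iff the vertex in position $1$ lies in $O_j(X)$.

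The goal consists of $\mathit{done}$ and $n$ tokens, and all actions are guarded. Each $\mathit{hint}(u)$ advises $\mathit{pos}(u,1)$. The policy $\pi^*$ therefore picks $h$, keeps all tokens, and solves the class.

Let $s(X,j,v)$ be the state reached by picking $v$ without deleting a token. It is a dead end iff $v\notin O_j(X)$. It contains no hint, so it does not depend on $h$ and can be built from $X,j,v$ in polynomial time. An isomorphism from $(X,v)$ to $(X',v')$ induces one from $s(X,j,v)$ to $s(X',j,v')$.

Suppose that $R$, over efficient invariant features, is a sketch of width at most $k$ for the class, or that $\pi_R$ solves it, in which case take $k=0$. Let $n>k$. Then some transition from $s_0$ satisfies $R$, and no such transition leads to a dead end. For a policy this holds by definition. For a sketch it follows from Lemma 13, since no goal state is within one step of $s_0$. So $(s_0,s(X,j,u))$ satisfies $R$ for some $u\in O_j(X)$, and $(s_0,s(X,j,v'))$ satisfies $R$ for no $v'\notin O_j(X)$. By invariance, for all $v\in O_j(X)$ and $v'\notin O_j(X)$,
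$$f(s(X,j,v))=f(s(X,j,u))\ne f(s(X,j,v')).$$
Define $I(X,v)=\big(f(s(X,j,v))\big)_{j=1}^n$. This function is computable in polynomial time and invariant under isomorphism. Moreover, $I(X,v)=I(X,v')$ only if $v$ and $v'$ lie in the same orbit.

We finish as Gurevich (1997) does for complete invariants. Given a graph $G$ with more than $k$ vertices, choose its vertices one at a time. Let $X_t$ be $G$ with the second relation $\{(v_a,v_b):1\le a\le b\le t\}$. Let $v_{t+1}$ be any unchosen vertex with the least value of $I(X_t,\cdot)$.

Consider runs on isomorphic graphs $G$ and $G'$. We claim that for every $t$ some isomorphism maps $v_a$ to $v'_a$ for all $a\le t$. Such an isomorphism maps $v_{t+1}$ to a vertex with the same value of $I(X'_t,\cdot)$ as $v'_{t+1}$. An automorphism of $X'_t$ maps that vertex to $v'_{t+1}$, and it necessarily fixes $v'_1,\dots,v'_t$. Composing the two maps proves the claim for $t+1$. The final orderings thus give $G$ and $G'$ the same adjacency matrix. Graphs with at most $k$ vertices are canonized by enumeration. ∎

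Babai (2019) canonizes graphs in quasi-polynomial time. By the first part of the proof, statement 2 therefore holds unconditionally if the features may take quasi-polynomial time.

> **Example 3: Plans of length one.** Statement 2 is hard even without long plans. Let the objects be the vertices of a marked graph $X$, stored in two static predicates. The only action, $\mathit{pick}(u,v)$, requires and deletes $\mathit{hint}(u)$, and adds $\mathit{picked}(v)$ and the goal atom. One vertex is hinted, and the policy picks that vertex. The state after picking $v$ is essentially the pair $(X,v)$. Rules that implement the policy up to isomorphism must accept the orbit of the hint and reject every other orbit. As any vertex can be hinted, their features provide the function $I$ above.

## 7. Serializations without Sketches

A policy needs only one good successor in each state. A serialization may need many subgoals, because removing some can raise the width of a subproblem. We construct subproblems that need more independently chosen subgoals than a fixed set of features can specify. The proof uses the following result.

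**Theorem 16 (Ogihara, 1995).** *Let $q$ be a constant. If a polynomial-time algorithm maps any $q$ closed quantified Boolean formulas to a vector in $\{0,1\}^q$ that differs from their vector of truth values, then P = PSPACE.*

**Theorem 17 (Serializations and sketches).** *There is a class with an efficient serialization of width one that has no sketch of bounded width over efficient features, unless P = PSPACE. Conversely, if P = PSPACE, every class of solvable problems has a sketch of width zero over one efficient feature.*

*Proof.* For the converse, let $d(s)$ be the distance from $s$ to the goal, with value $2^N$ in dead ends. It is computable in polynomial space, and $\{d{>}0\}\mapsto\{d{\downarrow}\}$ is a sketch of width zero.

**The class.** A task is given by integers $K,\mu\ge1$ and by $\mu$ closed quantified Boolean formulas for each word $r\in\{0,1\}^K$. Let $x^*(r)\in\{0,1\}^\mu$ be their truth values. There is a proposition $\mathit{hint}(r,a)$ for every $r$ and every $a\in\{0,1\}^\mu$, and it is true initially iff $a=x^*(r)$. An agent moves through locations, each represented by a proposition, in five phases.

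- *Forget.* The agent visits one location for each word $r$, in a fixed order. For each $a$, an action leaves that location while requiring and deleting $\mathit{hint}(r,a)$. The last of these moves leads to location $w_0$.
- *Write.* For $i=1,\dots,K$, the agent moves from $w_{i-1}$ to $w_i$ and adds either $\mathit{bit}(i,0)$ or $\mathit{bit}(i,1)$.
- *Read.* The location $w_K$ is the root of a binary tree of depth $K$, whose nodes are binary words. The move from node $u$ to node $u\beta$ requires $\mathit{bit}(|u|+1,\beta)$. The agent thus reaches the leaf $r$ that it wrote.
- *Exit.* From leaf $r$, the agent moves to a location $(r,a)$, with $a\in\{0,1\}^\mu$ of its choice.
- *Check.* One action leaves $(r,a)$ and starts a machine that accepts iff $a=x^*(r)$. Each exit has its own machine, whose tape holds $a$ and the formulas of $r$ from the start.

The goal consists of $\mathit{done}$ and $K$ tokens. The actions of the last phase are guarded, and the others are not. Each location is reached at one fixed depth, and all exits have the same depth.

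**The serialization.** Let $s'\prec s$ in two cases. In the first, $s$ is at the first location and $s'$ is at an exit $(r,a)$ such that $\mathit{hint}(r,a)$ holds in $s$. In the second, $s'$ follows from $s$ by an action of the last phase that deletes no token. The names of the propositions show their roles, so this relation is efficient. It is a serialization because the machines halt.

Every anchor other than $s_0$ lies on the way from a hinted exit to the goal, and its subproblem takes one step. For $P_\prec[s_0]$, let $T$ consist of the singletons of the hinted exits and of all locations before the exits. Every plan that reaches a location is optimal for it. Every such plan that stops before the exits extends by one action to a location in $T$, and the plans that reach a hinted exit are optimal for the subproblem. So $T$ is admissible, and the width is one.

**Plausible answers.** Suppose that $R$ is a sketch of width at most $k$ for the class, over $b$ Boolean and $\ell$ numerical efficient features. Fix $K=k+\ell+1$. The constant $\mu$ is chosen below.

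Let $J$ be the set of reachable states at the locations $w_i$ and at the nodes of the tree, so $|J|\le(2K+1)2^K$. Each exit $(r,a)$ has exactly one reachable state $y(r,a)$. Let $Y$ be the set of these $2^{K+\mu}$ states. The states of $J\cup Y$ contain no hints. For fixed $K$ and $\mu$, these states and the transitions among them can be built from the formulas in polynomial time.

For any vector $g$ of feature values, let $Y(g)$ be the set of $y\in Y$ such that the pair of valuations $(g,f(y))$ satisfies $R$. For $s\in J$, let $Y_s$ be the set of states of $Y(f(s))$ that are reachable from $s$. A subset of $Y$ *agrees* with a function $x:\{0,1\}^K\to\{0,1\}^\mu$ if all its members have the form $y(r,x(r))$. Call $x$ *plausible* if

- (a) some nonempty $Y_s$ with $s\in J$ agrees with $x$, or
- (b) some $Y(g)$ with more than $\ell$ members agrees with $x$.

**The true answer is plausible.** Let $s$ be a deepest anchor among those before the exits. Its subproblem has an optimal plan that takes one step or, by Lemma 13(3), uses no guarded action. This plan ends no later than the exits. By Lemma 13(1) it ends in an anchor deeper than $s$, and hence at an exit.

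All exits have the same depth. So every state of $Y(f(s))$ that is reachable from $s$ ends an optimal plan for the subproblem. By Lemma 13(1) it is not a dead end, and it therefore has the form $y(r,x^*(r))$. If $s\in J$, this gives (a).

Otherwise $s$ is in the first phase. All exits are reachable from it, so $Y(f(s))$ agrees with $x^*$. The subproblem needs at least two steps, so it has an admissible set $T$ with tuples of at most $k$ atoms. Applying Lemma 13(2) to the empty plan, we find an optimal plan for some $t\in T$ that ends at $w_K$. The tuple $t$ fixes at most $k$ of the $K$ bits. Varying the other bits gives at least $2^{K-k}>\ell$ optimal plans for $t$, which write different words. By Lemma 13(2), each extends to an optimal plan for the subproblem. These plans end in different members of $Y(f(s))$, which gives (b).

**Some answer is not plausible.** For a numerical feature, let $S$ consist of $0$ and the values of the feature on $Y$. The set $Y(g)$ depends on the corresponding entry of $g$ only through its comparisons with the members of $S$. So it suffices to consider the entries $v$ and $v+1$ with $v\in S$. There are thus at most $2^b(2|Y|+2)^\ell$ different sets $Y(g)$, and they can be listed in polynomial time.

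A fixed subset of $Y$ with $i$ members agrees with a uniformly random $x$ with probability at most $2^{-\mu i}$. The fraction of plausible functions is therefore at most
$$(2K+1)2^K\,2^{-\mu}+2^b\,(2^{K+\mu+1}+2)^\ell\,2^{-\mu(\ell+1)}.$$
This bound does not depend on the formulas and tends to zero as $\mu$ grows. Fix $\mu$ so that it is below one.

Given $q=\mu2^K$ formulas, evaluate the features on $J\cup Y$ and search the $2^q$ functions $x$ for one that is not plausible. Such a function exists and differs from $x^*$. Since $q$ is constant, this takes polynomial time, and Theorem 16 gives P = PSPACE. ∎

The counting argument itself needs no assumption from complexity theory. Suppose that the machines always accept and that any function $x$ may be given as the hint. If all exits that are anchors of a sketch were hinted exits, every $x$ would be plausible. So in some of these tasks, any sketch of bounded width, over features of any cost, has an anchor at an exit that the serialization does not allow.

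## 8. Termination

The rules of $R_3$ avoid cycles only because of what their features mean. The Sieve procedure certifies the absence of cycles from the rules alone (Srivastava et al., 2011; Bonet & Geffner, 2023).

Sieve works on a graph whose vertices are the truth assignments to the conditions $p$ and $n{=}0$. For each rule and each pair of assignments compatible with it, there is an edge labelled with the effects of the rule. A step selects a strongly connected component and a feature $n$ such that some edge of the component has $n{\downarrow}$ and none has $n{\uparrow}$ or $n?$. It deletes the edges of the component that have $n{\downarrow}$. The rules are *terminating* if such steps make the graph acyclic. If $R$ is terminating and $\pi_R$ solves a class, then $R$ is a sketch of width zero.

**Lemma 18 (Order from termination).** *Fix a terminating rule set $R$. Given the valuations of two states that are joined, in an unknown direction, by a nonempty chain of pairs satisfying $R$, the direction can be found in polynomial time.*

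*Proof.* Let $G_0,\dots,G_e$ be the graphs in a successful run of Sieve. The chain gives a nonempty walk in $G_0$. Suppose that the walk is known to lie in $G_i$. If its ends are in different strongly connected components, reachability in $G_i$ gives the direction.

Otherwise the walk stays in one component. If the next step of Sieve selects another component, the walk lies in $G_{i+1}$. If it selects this component and a feature $n$, then $n$ never increases along the chain. When the two values of $n$ differ, the larger comes first. When they are equal, the walk uses no edge with $n{\downarrow}$ and lies in $G_{i+1}$. Since $G_e$ is acyclic, the direction is found by step $e$. ∎

**Theorem 19 (Termination and two rules).** *The following are equivalent.*

1. *P = PSPACE.*
2. *Every class solved by an efficient policy has a terminating sketch of bounded width over efficient features.*
3. *Every efficient policy that solves a class is implemented on it by two rules over efficient features.*

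*Proof.* **(1 ⇒ 2)** The distance rule in the proof of Theorem 17 is terminating.

**(1 ⇒ 3)** Take $\sigma$ from the proof of Theorem 9, and make it undefined on the states from which it runs forever. Colour each state by the parity of the number of steps until $\sigma$ is undefined. All this is computable in polynomial space. The colouring is proper, and Lemma 8 holds without $r_2$.

For the other directions, let Eval be a polynomial-space routine that evaluates a closed quantified Boolean formula $\varphi$, restores the tape and the head position, and keeps the answer in the control state.

**(2 ⇒ 1)** Consider a machine with two distinguished control states $\alpha$ and $\beta$.

- At the start, it runs Eval and enters $\alpha$ if $\varphi$ is true and $\beta$ otherwise.
- From $\alpha$, it runs Eval, enters $\beta$ if $\varphi$ is true, and accepts otherwise.
- From $\beta$, it runs Eval, enters $\alpha$ if $\varphi$ is false, and accepts otherwise.

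The run visits $\alpha$ and $\beta$ once each, and $\alpha$ comes first iff $\varphi$ is true. Encode the machine as a task with $|\varphi|$ tokens and all actions guarded. The policy $\pi^*$ solves these tasks. The planning states $s_\alpha$ and $s_\beta$ at the two visits can be built from $\varphi$ in polynomial time.

Let $R$ be a terminating sketch of width at most $k<|\varphi|$. By Lemma 13, the subproblem at each non-goal anchor is solved by one step that does not lead to a dead end. This must be the step that keeps all tokens. So a chain of pairs satisfying $R$ joins $s_\alpha$ and $s_\beta$ in the order of the run, and Lemma 18 decides $\varphi$.

**(3 ⇒ 1)** Now let the machine run Eval with an idle step after each step. It then reaches a control state $\alpha$ in two steps if $\varphi$ is true and in one step otherwise, and accepts in one further step. Let $s_0,\dots,s_t,s_{t+1}$ be the run, where $s_t$ has control state $\alpha$. Then $t$ is even iff $\varphi$ is true, and $s_0,s_1,s_t,s_{t+1}$ can be built in polynomial time.

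Encode the machine without tokens, with actions for single steps and for pairs of consecutive steps. The policy that takes single steps is efficient and solves the class. If two rules implement it, then by Lemma 6 no rule is satisfied by two consecutive steps, since it would allow the double step. So the rules alternate. The pairs $(s_0,s_1)$ and $(s_t,s_{t+1})$ satisfy the same rule iff $\varphi$ is true. ∎

### 8.1 Short Trajectories

The obstacle to termination disappears when a policy can be simulated to its end. Invariance can then be obtained up to a small error in the value of a feature.

**Theorem 20 (Short trajectories).** *Let $\pi$ be an efficient policy that solves $\mathcal Q$ with trajectories of length at most $B$, a polynomial in $N$. Let $R$ consist of the rule $\{d{>}0\}\mapsto\{d{\downarrow}\}$.*

1. *For some efficient feature $d$, the policy $\pi_R$ solves $\mathcal Q$.*
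2. *If $\pi$ is invariant, there is an invariant real-valued function $V$ such that $\pi_R$ solves $\mathcal Q$ for every feature $d$ with $|d-3V|\le1$. For any state, such a value can be computed in randomized polynomial time with exponentially small probability of error.*

*Proof.* (1) Take $\sigma$ from the proof of Theorem 9. Let $d(s)$ be the number of steps that $\sigma$ needs from $s$ to the goal if this is at most $B$, and $B+1$ otherwise. Then $d(s_0)\le B$, and every non-goal state with $d\le B$ has a successor with a smaller value.

(2) Let $q_j(s)$ be the probability that a walk from $s$ through uniformly chosen $\pi$-successors fails to reach a goal state within $j$ steps. Define
$$V(s)=\min_{0\le j\le B}\big(j+(B+1)\,q_j(s)\big).$$
This function is invariant, and $V(s_0)\le B$. Suppose that $s$ is not a goal state and $V(s)<B+1$. The minimum is then attained at some $j\ge1$ with $q_j(s)<1$. Since $q_j(s)$ is the average of $q_{j-1}$ over the $\pi$-successors, one of them has $V(s')\le V(s)-1$.

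Along a $\pi_R$-trajectory we have $d(s)\le 3B+1$, and so $V(s)<B+1$. The successor just found has $d(s')\le3V(s)-2\le d(s)-1$. The trajectory therefore continues until it reaches a goal state. Finally, by Hoeffding's inequality, polynomially many sampled walks estimate every $q_j(s)$ within $1/(6(B+1))$ with exponentially small probability of error. Rounding the resulting estimate of $3V(s)$ gives the required value. ∎

## 9. Summary of Results and Meaning

All relations and features in this summary are efficient, and each policy is assumed to solve its class.

- Theorems 9 and 10: Three rules implement every policy. A number of features fixed by the domain, each with $O(N)$ values, is enough.
- Theorems 11 and 19: Any fixed rule set that implements all policies by lookahead needs $\log^*N-O(1)$ steps of it. Two rules implement all policies iff P = PSPACE.

**Meaning.** Qualitative comparisons are enough to reproduce any deterministic policy. When features may read names, a class that has an efficient policy also has a sketch of width zero, whatever the length of its plans.

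- Theorem 15: Rules over invariant features are complete for invariant policies iff graphs can be canonized in polynomial time.

**Meaning.** A policy that selects actions can relate the arguments of an action to objects in the current state. A rule sees the two states separately, and invariant features lose the correspondence between their objects. Recovering enough of it for every policy is equivalent to canonization, even with the help of bounded-width search.

- Theorem 17: Sketches of bounded width exist for all classes with a serialization of width one iff P = PSPACE.
- Theorems 19 and 20: Terminating sketches of bounded width exist for all classes solved by a policy iff P = PSPACE. They always exist when the policy has trajectories of polynomial length.

**Meaning.** Relations and rules have the same reach at width zero. Unless P = PSPACE, they separate at width one, where a subproblem can need many subgoals at once. Termination is a further restriction, because it makes the features reveal which of two states comes first.

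## 10. Extensions, Variations, and Limitations

**The features.** The features of Section 4 call the policy that they encode. They show what the rule format permits, but they are not expressions of a description logic, and they give no method for learning a policy. The lower bounds apply to every feature language that can be evaluated in polynomial time, provided in Theorem 15 that it is invariant.

**Plan length.** The classes used for statement 3 of Theorem 15 and for Theorems 17 and 19 have exponentially long plans. By Theorem 20, termination is no obstacle for policies with trajectories of polynomial length. We do not know whether the equivalence with statement 3 of Theorem 15, or Theorem 17, holds for classes whose plans have polynomial length.

**Other definitions of subproblems.** The lower bounds use only anchors at the ends of optimal plans for subproblems. They remain valid if only the closest subgoals induce subproblems, or if cycles are forbidden only along chains of induced subproblems.

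**Sets and sequences of tuples.** The serialization of Theorem 17 has width one because an admissible set may contain all the branches of the tree. We do not claim this bound for the earlier definition of width, which uses a single sequence of tuples.

## 11. Related Work

**Rules and sketches.** The framework is that of Bonet and Geffner (2018, 2021, 2023). Bonet, Drexler, and Geffner (2024) extend it with memory, registers, and rules that select actions, while our results concern the original language. Drexler et al. (2026) show that terminating policies over features with polynomially bounded values have executions of polynomial length, which excludes the Towers of Hanoi. Theorem 19 allows exponentially large values and gives an obstacle that does not come from counting valuations. Song et al. (2026) determine the complexity of computing the width of a given problem.

**Expressive power of features.** Ståhlberg, Bonet, and Geffner (2022) and Mao et al. (2023) study what particular neural architectures can represent. The work closest to Theorem 15 is that of Drexler et al. (2024). They relate general policies to isomorphism classes of states, compute canonical forms in practice, and find states that Weisfeiler–Leman tests fail to distinguish. Theorem 15 concerns all invariant polynomial-time features at once and shows that canonization is both sufficient and necessary. Its last step is the individualization argument of Gurevich (1997).

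**Labels and colourings.** Labelling a vertex with its own name and that of its parent goes back to Kannan, Naor, and Rudich (1992). Labels that are decoded by equality tests are studied by Harms, Wild, and Zamaraev (2022), and relations determined by several linear orders underlie the Boolean dimension of posets (Nešetřil & Pudlák, 1989). Lemma 8 combines such labels with the standard partition of the graph of a function into three star forests. Lemma 7 and the second half of the proof of Theorem 11 come from distributed computing. Lemma 6 is what connects them to rules.

## 12. Conclusions

We have compared the semantic and syntactic forms of general policies and serializations under a common polynomial time bound. Three fixed rules implement every policy that solves its class when features may use object names. Without names, the completeness of the language is equivalent to polynomial-time graph canonization. For serializations of bounded width, and for terminating rules, it is equivalent to P = PSPACE. The main question left open is how the answers for invariant features and for serializations change on classes with plans of polynomial length.

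## References

Babai, L. (2019). Canonical form for graphs in quasipolynomial time: Preliminary report. In *Proc. STOC*.

Bonet, B., Drexler, D., & Geffner, H. (2024). On policy reuse: An expressive language for representing and executing general policies that call other policies. In *Proc. ICAPS*. arXiv:2403.16824.

Bonet, B., & Geffner, H. (2018). Features, projections, and representation change for generalized planning. In *Proc. IJCAI*.

Bonet, B., & Geffner, H. (2021). General policies, representations, and planning width. In *Proc. AAAI*.

Bonet, B., & Geffner, H. (2023). General policies, subgoal structure, and planning width. arXiv:2311.05490.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69.

Cole, R., & Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70.

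Drexler, D., Ståhlberg, S., Bonet, B., & Geffner, H. (2024). Symmetries and expressive requirements for learning general policies. In *Proc. KR*. arXiv:2409.15892.

Drexler, D., Ståhlberg, S., Fritzsche, M., & Bonet, B. (2026). Learning how to search for plans with exponentially less space. arXiv:2610.10954.

Goldberg, A. V., Plotkin, S. A., & Shannon, G. E. (1988). Parallel symmetry-breaking in sparse graphs. *SIAM Journal on Discrete Mathematics*, 1.

Gurevich, Y. (1997). From invariants to canonization. *Bulletin of the EATCS*, 63.

Harms, N., Wild, S., & Zamaraev, V. (2022). Randomized communication and implicit graph representations. In *Proc. STOC*.

Hinz, A. M., Klavžar, S., Milutinović, U., & Petr, C. (2013). *The Tower of Hanoi: Myths and Maths*. Birkhäuser.

Kannan, S., Naor, M., & Rudich, S. (1992). Implicit representation of graphs. *SIAM Journal on Discrete Mathematics*, 5.

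Khardon, R. (1999). Learning action strategies for planning domains. *Artificial Intelligence*, 113.

Laurinharju, J., & Suomela, J. (2014). Brief announcement: Linial's lower bound made easy. In *Proc. PODC*.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21.

Lipovetzky, N., & Geffner, H. (2012). Width and serialization of classical planning problems. In *Proc. ECAI*.

Mao, J., Lozano-Pérez, T., Tenenbaum, J. B., & Kaelbling, L. P. (2023). What planning problems can a relational neural network solve? In *Proc. NeurIPS*. arXiv:2312.03682.

Martín, M., & Geffner, H. (2004). Learning generalized policies from planning examples using concept languages. *Applied Intelligence*, 20.

Miller, G. L. (1979). Graph isomorphism, general remarks. *Journal of Computer and System Sciences*, 18.

Nešetřil, J., & Pudlák, P. (1989). A note on Boolean dimension of posets. In *Irregularities of Partitions*. Springer.

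Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24.

Song, J., Umboh, S. W., Helmert, M., Lipovetzky, N., & Sardiña, S. (2026). Computing planning width: How hard is it, really? In *Proc. ICAPS*.

Srivastava, S., Zilberstein, S., Immerman, N., & Geffner, H. (2011). Qualitative numeric planning. In *Proc. AAAI*.

Ståhlberg, S., Bonet, B., & Geffner, H. (2022). Learning general optimal policies with graph neural networks: Expressive power, transparency, and limits. In *Proc. ICAPS*.
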